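# A SHORT CONVERGENCE PROOF FOR THE BREGMAN REGULARIZED PROXIMAL POINT METHOD FOR QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dias Júnior, Santos and Souza proved that the cluster points of their Bregman regularized proximal point method solve a quasi-equilibrium problem in $\mathbb{R}^n$. In their setting the bifunction is continuous and monotone, the constraint mapping is Mosco continuous, the parameters are positive and bounded, and some point solves the equilibrium problem on every constraint set. We obtain this theorem by comparing two subsequences of one monotone sequence of real numbers. The proof needs no auxiliary lemma and only one of the four original axioms on the Bregman function. A few more lines remove that axiom too, so it suffices that this function be strictly convex and continuously differentiable on the underlying closed convex set.

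2020 *Mathematics Subject Classification.* 90C33, 65K15.

*Key words and phrases.* Quasi-equilibrium problem, proximal point method, Bregman function, strict convexity.

## 1. Introduction

Given a closed convex set $K\subset\mathbb{R}^n$ and a real bifunction $f$ vanishing on the diagonal, the equilibrium problem (EP) asks for $x\in K$ with $f(x,y)\ge 0$ for all $y\in K$; see Blum and Oettli [2]. In a quasi-equilibrium problem (QEP) the constraint set moves with the unknown. A mapping $C$ assigns a set $C(x)\subset X$ to each point of a closed convex set $X$, and one looks for $x$ such that

$$x\in C(x)\qquad\text{and}\qquad f(x,y)\ge 0,\quad\forall y\in C(x). \tag{1.1}$$

We write $S_{QEP}(f,C)$ for the set of such points.

Proximal point methods for EP were developed by Moudafi [8] and Iusem and Sosa [7], and with Bregman regularization by Burachik and Kassay [4]. Santos and Souza [10] carried the Euclidean method over to QEP. Dias Júnior, Santos and Souza [6] then treated its Bregman version. Their main result, [6, Theorem 3.9], says that all cluster points of the iterates solve (1.1), under the hypotheses recalled in Sections 2 and 3. Variants for projected solutions appear in [1, 9].

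The proof in [6] passes through several stages. The three point identity of Chen and Teboulle [5] gives a Fejér-type inequality relative to solutions of a dual EP. This inequality shows that the iterates are bounded and that the Bregman distance between consecutive iterates vanishes. A consistency axiom on the Bregman function then forces a convergent subsequence and its successors to have the same limit. Finally, one passes to the limit in the subproblems. The recent analysis of Sharma and Reich [11] for EP on Hadamard manifolds follows the same route.

Our purpose is to reach the final stage directly. We use a function $L(u,v)$ for which the regularization term is exactly a difference in the first variable, while strict convexity controls the second variable. Advancing the two variables in turn gives a monotone sequence. Two of its subsequences must have the same limit, and this identifies the limit of the successors. The three point identity, the dual problem, the vanishing of Bregman distances and the consistency axiom are not invoked.

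Several ingredients have earlier sources. The monotonicity of our sequence is a form of the Fejér-type inequality (see Remark 3.5), and the final passage to the limit is that of [6]. Comparing a monotone quantity along a subsequence and along its successors is the idea of Zangwill's convergence theorem [13]. Solodov and Svaiter [12] discovered that the consistency axiom follows from the other properties of Bregman functions. The restriction to a segment in Proposition 3.4 is a familiar device from results of that kind.

Section 2 fixes the hypotheses on the bifunction and the Bregman function. Section 3 contains the algorithm and the proof. Section 4 shows by an example that the whole sequence need not converge.

## 2. Preliminary

### 2.1. Assumptions on the bifunction

Throughout, $X\subset\mathbb{R}^n$ is nonempty, closed and convex. The conditions imposed in [6] on $f:X\times X\to\mathbb{R}$ are:

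- (P1) $f$ vanishes on the diagonal;
- (P2) $f$ is continuous on $X\times X$;
- (P3) $f$ is convex in its second variable;
- (P4) $f(x,y)+f(y,x)\le 0$ for all $x,y\in X$.

Only (P2) and (P4) enter our proofs.

### 2.2. Bregman functions

Let $\varphi:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be strictly convex, with $X\subset\operatorname{int}\operatorname{dom}\varphi$. We assume that $\varphi$ is differentiable at each point of $X$ and that $\nabla\varphi$ is continuous on $X$. Strict convexity gives

$$D_\varphi(v,u):=\varphi(v)-\varphi(u)-\langle\nabla\varphi(u),v-u\rangle>0,\qquad u,v\in X,\ u\ne v. \tag{2.1}$$

Four further axioms, (B1)–(B4), are assumed in [6]. We need only the first, and only its restriction to $X$:

- (B1) the set $\{z\in X: D_\varphi(y,z)\le\alpha\}$ is bounded whenever $y\in X$ and $\alpha\ge0$.

Axioms (B2) and (B3) concern sequences whose Bregman distance tends to zero, (B3) being the consistency axiom mentioned above. Axiom (B4) concerns the range of $\nabla\varphi$. We assume none of these three.

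**Example 2.1.** Let $X=\mathbb{R}^n$. The function $\varphi(x)=\frac12\|x\|^2$ satisfies all four axioms. The function $\varphi(x)=(1+\|x\|^2)^{1/2}$ is smooth and strictly convex, but it violates (B1), because $D_\varphi(0,z)=1-(1+\|z\|^2)^{-1/2}<1$ for every $z$. Proposition 3.4 will cover it nonetheless.

## 3. Bregman regularized PPM

As in [6], each $C(x)$ is a nonempty closed convex subset of $X$, and $C$ is Mosco continuous. This means that, whenever $u^j\to u$ in $X$:

- (M1) if $v^j\in C(u^j)$ and $v^j\to v$, then $v\in C(u)$;
- (M2) each $y\in C(u)$ is the limit of some sequence with $y^j\in C(u^j)$.

We also keep the hypothesis of [6] that

$$S^*:=\Big\{p\in\bigcap_{z\in X}C(z)\ :\ f(p,y)\ge0,\ \ \forall y\in\bigcup_{z\in X}C(z)\Big\}\neq\emptyset .$$

These conditions, together with (P2), (P4) and the convexity and smoothness of $\varphi$ stated in Section 2.2, are our *standing assumptions*.

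**Algorithm 3.1** (Bregman PPM, [6]).

**Step 0.** Fix $x^0\in X$ and a bounded sequence $\{\gamma_k\}\subset(0,\infty)$. Put $k=0$.

**Step 1.** Find $x^{k+1}\in C(x^k)$ such that

$$f(x^{k+1},y)+\gamma_k\langle\nabla\varphi(x^{k+1})-\nabla\varphi(x^k),\,y-x^{k+1}\rangle\ge0,\quad\forall y\in C(x^k). \tag{3.1}$$

**Step 2.** Stop if $x^{k+1}=x^k$. If not, increase $k$ by one and repeat Step 1.

**Remark 3.2.** As in [6], the convergence theorem concerns a sequence generated by the algorithm. Solvability of Step 1 is a separate matter, for which sufficient conditions are given in [6, Remark 3.3]. If the algorithm stops, then Step 1 says precisely that $x^k$ satisfies (1.1). We therefore consider an infinite sequence $\{x^k\}$.

We now prove [6, Theorem 3.9].

**Theorem 3.3.** *Under the standing assumptions and* (B1), *the sequence $\{x^k\}$ is bounded and all of its cluster points lie in $S_{QEP}(f,C)$.*

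*Proof.* Fix $p\in S^*$ and define a continuous function on $X\times X$ by

$$L(u,v)=\varphi(v)+\langle\nabla\varphi(u),\,p-v\rangle .$$

By (2.1),

$$L(u,u)<L(u,v)\quad\text{unless } v=u. \tag{3.2}$$

(a) We have $p\in C(x^k)$ and $f(x^{k+1},p)\le-f(p,x^{k+1})\le0$, by (P4) and the definition of $S^*$. So the inner product in (3.1) is nonnegative for $y=p$. That inner product is $L(x^{k+1},x^{k+1})-L(x^k,x^{k+1})$. Together with (3.2), this gives

$$L(x^0,x^0)\le L(x^0,x^1)\le L(x^1,x^1)\le L(x^1,x^2)\le\cdots. \tag{3.3}$$

(b) Since $D_\varphi(p,x^k)=\varphi(p)-L(x^k,x^k)$ does not increase, $\{x^k\}$ is bounded by (B1). Given a cluster point $\hat x$, we can thus choose indices with $x^{k_j}\to\hat x$ and $x^{k_j+1}\to v$ for some $v\in X$. Both $L(\hat x,\hat x)$ and $L(\hat x,v)$ are limits of subsequences of the monotone sequence (3.3), so they are equal. By (3.2), $v=\hat x$.

(c) Now (M1) gives $\hat x\in C(\hat x)$. For $y\in C(\hat x)$, use (M2) to pick $y^j\in C(x^{k_j})$ with $y^j\to y$, and insert $y^j$ in (3.1) with $k=k_j$. The second term tends to zero, because both gradients tend to $\nabla\varphi(\hat x)$ while $\gamma_{k_j}$ and $y^j-x^{k_j+1}$ stay bounded. By (P2), $f(\hat x,y)\ge0$. □

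Axiom (B1) guarantees that cluster points exist. It is not needed to show that they are solutions.

**Proposition 3.4.** *Under the standing assumptions alone, any cluster point of $\{x^k\}$ lies in $S_{QEP}(f,C)$.*

*Proof.* Let $x^{k_j}\to\hat x$. Parts (a) and (c) above do not use (B1), so it suffices to prove that $x^{k_j+1}\to\hat x$.

Let $w^j$ be the point of the segment $[x^{k_j},x^{k_j+1}]\subset X$ at distance $\min\{1,\|x^{k_j+1}-x^{k_j}\|\}$ from $x^{k_j}$. Then $\{w^j\}$ is bounded. All terms of (3.3) are at most $L(\hat x,\hat x)$, since a subsequence converges to this number. As $L$ is convex in its second variable,

$$L(x^{k_j},w^j)\le\max\{L(x^{k_j},x^{k_j}),\,L(x^{k_j},x^{k_j+1})\}\le L(\hat x,\hat x).$$

Every cluster point $w$ of $\{w^j\}$ therefore satisfies $L(\hat x,w)\le L(\hat x,\hat x)$, so $w=\hat x$ by (3.2). Hence $w^j\to\hat x$. It follows that $\min\{1,\|x^{k_j+1}-x^{k_j}\|\}\to0$, and so $x^{k_j+1}\to\hat x$. □

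**Remark 3.5.** The intermediate results of [6] about the iterates can be read off from (3.3). Indeed,

$$L(u,u)=\varphi(p)-D_\varphi(p,u)\qquad\text{and}\qquad L(u,v)-L(u,u)=D_\varphi(v,u).$$

Thus $L(x^k,x^{k+1})\le L(x^{k+1},x^{k+1})$ is equivalent to the Fejér-type inequality [6, (3.8)]. Moreover, (3.3) is bounded above by $\varphi(p)$, so its increments are summable and $D_\varphi(x^{k+1},x^k)\to0$. With the boundedness in Theorem 3.3, this recovers [6, Theorem 3.8].

## 4. Illustration

In the following instance the iterates can be computed exactly. It satisfies all the hypotheses of [6], and it shows that Theorem 3.3 cannot be improved to convergence of the whole sequence. Brito, Lara and Yuan [3, Examples 4.15 and 4.16] use a related rotation to defeat the proximal point algorithm for a nonmonotone operator. Here the rotation comes from the constraint mapping.

**Example 4.1.** Identify $\mathbb{R}^2$ with $\mathbb{C}$. Take $X=\{x:|x|\le2\}$, $f\equiv0$, $\varphi(x)=\frac12|x|^2$ and

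$$C(x)=\{t\,e^{i\theta(x)}x:\ 0\le t\le1\},\qquad \theta(x)=\max\{|x|-1,0\}.$$

Each $C(x)$ is a segment from the origin whose other endpoint depends continuously on $x$. Hence (M1) and (M2) hold, and $0\in S^*$. The set $S_{QEP}(f,C)=\{x:x\in C(x)\}$ is the closed unit disc.

By (3.1), $x^{k+1}$ is the Euclidean projection of $x^k$ onto $C(x^k)$, that is,

$$x^{k+1}=\cos\theta(x^k)\;e^{i\theta(x^k)}x^k .$$

Start from $x^0=3/2$ and put $s_k=|x^k|-1$. If $0<s_k\le\frac12$, then

$$0<s_k-s_{k+1}=(1+s_k)(1-\cos s_k)\le s_k^2. \tag{4.1}$$

By induction, $\{s_k\}$ is decreasing and stays in $(0,\frac12]$. Its limit $s$ satisfies $(1+s)(1-\cos s)=0$, so $s=0$. Also, (4.1) yields

$$\frac1{s_{k+1}}\le\frac1{s_k(1-s_k)}=\frac1{s_k}+\frac1{1-s_k}\le\frac1{s_k}+2,$$

whence $s_k\ge1/(2k+2)$. Thus $|x^k|\to1$, while the argument $s_0+\dots+s_{k-1}$ of $x^k$ tends to infinity with increments tending to zero. The cluster points of $\{x^k\}$ therefore fill the unit circle. Each of them solves (1.1), but the sequence does not converge.
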